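\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nb}{\mathrm{ne}}
\newcommand{\hnb}{\widehat{\mathrm{ne}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}

\title{Consistency of the Neighborhood-Fused Lasso:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The main theorem of Ganguly and Polonik (2014) states that the neighborhood-fused lasso selects no false neighbors in a high-dimensional Gaussian graphical model, except with exponentially small probability. It cannot be proved as stated: a model with three nodes satisfies its assumptions and violates its conclusion. We replace its two stability assumptions by a condition on one population quantity $\tau_a$. The conclusion holds at the stated rate, together with exact sign recovery, when $\tau_a$ is bounded below $1$ by a fixed margin, and fails when $\tau_a$ exceeds $1$ by a fixed margin. The proof takes about a page and uses only a chi-square bound, a net and convexity. Without fusion it gives the consistency theorems of Meinshausen and B\"uhlmann (2006). We also settle the companion theorem on missed neighbors and reprove the oracle inequality with a smaller constant.
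\end{abstract}

\section{Introduction}\label{intro}

A graphical model is called locally constant, after Honorio et al.~\cite{Honorio}, when nodes that are close in space tend to have the same conditional dependencies. Ganguly and Polonik~\cite{GP} exploit this structure with the \emph{neighborhood-fused lasso} (NFL). Our aim is a simple proof of its model selection consistency.

The edges of a Gaussian graphical model are the non-zero off-diagonal entries of the precision matrix. The neighbors $\nb_a$ of a node $a$ are therefore the variables with non-zero coefficients in the regression of $X_a$ on the rest. NFL fits this regression with a lasso penalty of weight $\lambda$ and a penalty of weight $\mu$ on differences between spatially adjacent coefficients. The main result of~\cite{GP}, Theorem~6.4 there, asserts under assumptions [A1]--[A8] that
\begin{equation}\label{claim}
P(\hnb_a\subseteq\nb_a)=1-O(\exp(-cn^{\varepsilon})).
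\end{equation}
Theorem~6.6 there asserts the same for the reverse inclusion.

\emph{Theorem 6.4 of~\cite{GP} is false, so what we prove is a corrected statement.} Its proof treats a gradient smaller than $\lambda+B\mu$, where $B$ bounds the local degree, as sufficient to keep a coefficient at zero. But fusion with a non-zero coefficient pulls a zero coefficient away from zero. Proposition~\ref{counter1} turns this into counterexamples for every choice of the constants in $\lambda$ and $\mu$.

The corrected statement is Theorem~\ref{main}. It keeps [A1]--[A6], the penalty rates and the probability bound, and it replaces [A7] and [A8] by a condition that is necessary apart from a boundary case. The proof compares two minimizers restricted to the true neighborhood, one for the sample and one for the population. Adding their optimality conditions cancels the penalty. The resulting inequality controls both the signs of the coefficients and the gradient at all other nodes.

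Section~\ref{review} reviews earlier work and section~\ref{nfl} defines the estimator. Section~\ref{theory} states the results and section~\ref{discussion} discusses their scope. All proofs are in the appendix, and none uses a result of~\cite{GP}.

\section{A Review of Related Work}\label{review}

Meinshausen and B\"uhlmann~\cite{MB} proved consistency of node-wise lasso regression, the case $\mu=0$. Ganguly and Polonik add the fusion penalty of Tibshirani et al.~\cite{Tib} and adapt that proof. They study an auxiliary estimator with one coefficient frozen, bound its residuals uniformly in the frozen value, and treat non-neighbors by a separate conditioning argument. Solving the problem on a candidate support and then checking global optimality is known as the primal-dual witness method; see Wainwright~\cite{W09}. We use this method too.

The closest precedent for our comparison is Javanmard and Montanari~\cite{JM}. They show that the lasso with Gaussian design has the signed support of its population version, provided the population optimality conditions hold with a margin. Their analysis, like that of~\cite{W09}, starts from an explicit formula involving the inverse sample covariance on the support. With fusion, such a formula depends on which coefficients are tied. We use instead the classical argument that proximal maps are non-expansive (Moreau~\cite{Moreau}). The proof then needs no frozen coefficients, conditioning, inverse sample covariance or identification of ties. This is the sense in which it is simpler.

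For general penalties, Lee, Sun and Taylor~\cite{LST} and Vaiter, Peyr\'e and Fadili~\cite{VPF} prove model consistency under irrepresentability conditions, and Graczyk et al.~\cite{Gra} relate such conditions to noiseless recovery. Our condition belongs to this family. Qian and Jia~\cite{QJ} and Hejn\'y et al.~\cite{Hej} show that the fused lasso can fail to recover the pattern of ties. Here only the zeros and signs are to be recovered.

\section{Neighborhood Selection using Fused Lasso}\label{nfl}

We observe $n$ independent copies of $X=(X_b)_{b\in\Gamma}\sim N(0,\Sigma)$, where $p=|\Gamma|$ and $\Sigma=\Omega^{-1}$ may depend on $n$. Write $\En$ for the sample mean, $\|f\|^2=\E f^2$ and $X\theta=\sum_k\theta_kX_k$. Let $\R^A$ denote the vectors supported in $A\subseteq\Gamma$, and let $\theta^{b,A}\in\R^A$ minimize $\|X_b-X\theta\|$. The support of $\theta^a=\theta^{a,\Gamma\setminus\{a\}}$ is $\nb_a$, and $\theta^a_k=-\Omega_{ak}/\Omega_{aa}$ for $k\ne a$. The noise $W=X_a-X\theta^a$ is orthogonal to every $X_b$ with $b\neq a$.

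A known \emph{local graph} on $\Gamma$ is given, with adjacency written $b\sim k$. The matrix $D^a$ has one row $e_b-e_k$ for each local edge not containing $a$. For $\lambda>0$ and $\mu\ge0$ put
\[
\pen(\theta)=\lambda\|\theta\|_1+\mu\|D^a\theta\|_1,\qquad
\hat F(\theta)=\En(X_a-X\theta)^2+\pen(\theta).
\]
An \emph{NFL estimate} $\hat\theta$ is a minimizer of $\hat F$ over $\R^{\Gamma\setminus\{a\}}$, and $\hnb_a$ is its support. Let $B=\max_{a,b}\|D^a_{\cdot b}\|_1$ and $\rho=\lambda+B\mu$. Then $\|D^au\|_1\le B\|u\|_1$, so $\pen$ is $\rho$-Lipschitz for the $l_1$-norm.

Let $\hat g_b(\theta)=2\En[(X_a-X\theta)X_b]$, the negative gradient of the loss. Define $F$ and $g$ in the same way with $\E$ in place of $\En$. By convexity, $\theta\in\R^S$ minimizes $F$ over $\R^S$ if and only if
\begin{equation}\label{opt}
g(\theta)\cdot u\le\pen(\theta+u)-\pen(\theta)\qquad\text{for all }u\in\R^S.
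\end{equation}
In that case $|g(\theta)\cdot u|\le\rho\|u\|_1$ for $u\in\R^S$. The same holds for $\hat F$ and $\hat g$.

\section{Theoretical Properties of NFL}\label{theory}

\subsection{Model selection consistency}

\subsubsection*{Assumptions}

The assumptions of~\cite{GP} are as follows. All constants are independent of $n$ and of the nodes.
\begin{description}
\item[{[A1]}] $p=O(n^\gamma)$ for some $\gamma>0$.
\item[{[A2]}] $\Var(X_a)=1$ and $\Var(X_a\mid X_{\Gamma\setminus\{a\}})\ge v^2>0$.
\item[{[A3]}] $\max_a|\nb_a|=O(n^\kappa)$ for some $0\le\kappa<1$.
\item[{[A4]}] The local graph has maximum degree $O(n^{\beta_0})$ for some $\beta_0\ge0$.
\item[{[A5]}] $\|\theta^{k,\nb_a\setminus\{k\}}\|_1\le\vartheta$ for $k\in\nb_a$.
\item[{[A6]}] For some $\delta>0$ and $\xi>\kappa$, the partial correlations satisfy $|\pi_{ak}|\ge\delta n^{-(1-\xi)/2+\beta_0}$ for $k\in\nb_a$.
\item[{[A7]}] For some $\delta_1<1$, the quantity $S_a(b)=\sgn(\theta^a)\cdot\theta^{b,\nb_a}$ satisfies $|S_a(b)|<\delta_1$ for $b\notin\nb_a\cup\{a\}$.
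\item[{[A8]}] Let $w^a=(D^a)'\sgn(D^a\theta^a)$, with support $\mathcal L_a$. For some $\delta_2<1$, the quantity $T_a(b)=w^a\cdot\theta^{b,\mathcal L_a}$ satisfies $|T_a(b)|<\delta_2\|D^a_{\cdot b}\|_1$ for $b\notin\mathcal L_a\cup\{a\}$.
\end{description}
The printed versions of [A7] and [A8] do not exclude $b=a$. In [A8] this case must be excluded, since it would read $|T_a(a)|<0$. In [A7] it would add the requirement
\begin{description}
\item[{[A7$'$]}] $\|\theta^a\|_1<\delta_1$ for all $a$.
\end{description}
We treat both readings of [A7]. We take $\xi\le1$, as [A6] forces unless the graph is eventually empty. Throughout this subsection
\begin{equation}\label{rates}
\lambda\sim d_1n^{-(1-\varepsilon)/2},\qquad d_1>0,\qquad\kappa<\varepsilon<\xi,\qquad 0\le\mu=O(\lambda).
\end{equation}
This covers the rate $\mu\sim d_2n^{-(1-\varepsilon)/2}$ printed in Theorem~6.4 of~\cite{GP}, and also the rate $\mu\sim d_2n^{-(1-\varepsilon)/2-\beta_0}$ used in the text before it.

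\subsubsection*{A sharp condition}

\begin{defn}\label{index}
For $S\subseteq\Gamma\setminus\{a\}$, let $N=\Gamma\setminus(S\cup\{a\})$ and let $\bar\theta$ minimize $F$ over $\R^S$. For $h\in\R^N$ put
\[
J(h)=\sum_{\{b,b'\}\subseteq N,\ b\sim b'}|h_b-h_{b'}|\;-\sum_{k\in S,\ b\in N,\ k\sim b}\sgn(\bar\theta_k)\,h_b .
\]
The \emph{stability index} is
\[
\tau_a(S)=\lambda^{-1}\max\big\{g(\bar\theta)\cdot h-\mu J(h):\ h\in\R^N,\ \|h\|_1=1\big\},
\]
with $\tau_a(S)=0$ if $N$ is empty. We write $\tau_a=\tau_a(\nb_a)$.
\end{defn}

The index is not random. When $\bar\theta$ has support $S$, $J(h)$ is the change in $\|D^a\theta\|_1$ caused by a small move $h$ from $\bar\theta$. So $\tau_a(S)$ is the largest first-order gain from leaving $S$, per unit of lasso penalty paid. The next lemma transfers this comparison to the sample.

\begin{lem}\label{transfer}
Assume [A2]. Let $0<t\le1/2$ and suppose that $|\bar\theta_k|>2t/v$ for all $k\in S$. With probability at least $1-2p\,9^{|S|+2}e^{-nt^2/32}$ the following hold.
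\begin{enumerate}
\item[(i)] If $\tau_a(S)<1-8t/\lambda$, the NFL estimate is unique and $\sgn\hat\theta=\sgn\bar\theta$.
\item[(ii)] If $\tau_a(S)>1+8t/\lambda$, no NFL estimate is supported in $S$.
\end{enumerate}
\end{lem}

Taking $S=\nb_a$ gives the main result.

\begin{thm}\label{main}
Assume [A1]--[A6] and \eqref{rates}, and fix $0<\eta<1$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $a$, the following hold with probability at least $1-\exp(-cn^\varepsilon)$.
\begin{enumerate}
\item[(i)] If $\tau_a\le1-\eta$, the NFL estimate is unique and $\sgn\hat\theta=\sgn\theta^a$. In particular $\hnb_a=\nb_a$.
\item[(ii)] If $\tau_a\ge1+\eta$, every NFL estimate has $\hnb_a\not\subseteq\nb_a$.
\end{enumerate}
\end{thm}

The condition in (i) follows from [A7] when the fusion penalty is moderate. Let $M$ be the maximum of $\|\theta^{b,\nb_a}\|_1$ over all $a$ and all $b\notin\nb_a\cup\{a\}$. Empty maxima are $0$.

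\begin{cor}\label{cor}
Assume [A1]--[A7] and \eqref{rates}. If
\begin{equation}\label{small}
\limsup_{n\to\infty}\,(1+M)B\mu/\lambda<1-\delta_1,
\end{equation}
then $P(\sgn\hat\theta=\sgn\theta^a)=1-O(\exp(-cn^\varepsilon))$ for some $c>0$, uniformly in $a$. Moreover $M=O(n^{\kappa/2})$, so \eqref{small} holds whenever $B\mu=o(n^{-\kappa/2}\lambda)$.
\end{cor}

For $\mu=0$ this contains Theorems~1 and~2 of~\cite{MB}. It also gives Theorems~6.4 and~6.6 of~\cite{GP}, for all $d_1,d_2$ and without [A8], when the local graph has bounded degree and $\mu\sim d_2n^{-(1-\varepsilon)/2-\beta_0}$ with $\beta_0>\kappa/2$. Some condition beyond [A1]--[A8] is unavoidable.

\begin{prop}\label{counter1}
Let $d_1,d_2>0$ and $0<\kappa<\varepsilon<\xi\le1$ be arbitrary, with $\lambda$ as in \eqref{rates}. Suppose that either
\begin{enumerate}
\item[(a)] $\mu\sim d_2n^{-(1-\varepsilon)/2}$ and $0\le\beta_0\le(1-\xi)/2$, or
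\item[(b)] $\mu\sim d_2n^{-(1-\varepsilon)/2-\beta_0}$ and $0<\beta_0\le\min\{\kappa,(1-\xi)/4\}$.
\end{enumerate}
Then there are models satisfying [A1]--[A8] and [A7$'$] in which $P(\hnb_1\subseteq\nb_1)\to0$. In case (a), one fixed model with three nodes suffices.
\end{prop}

\subsubsection*{Missed neighbors}

Whether Theorem~6.6 of~\cite{GP} is true depends on the reading of [A7]. If $b=a$ is included, it holds at full strength and needs fewer assumptions.

\begin{thm}\label{type2}
Assume [A1], [A2], [A4], [A6], [A7$'$] and \eqref{rates}. For some $c>0$, with probability $1-O(\exp(-cn^\varepsilon))$ uniformly in $a$, every NFL estimate has $\sgn\hat\theta_k=\sgn\theta^a_k$ for all $k\in\nb_a$. In particular $\nb_a\subseteq\hnb_a$.
\end{thm}

If $b=a$ is excluded, it fails.

\begin{prop}\label{counter2}
Let $\beta_0=0$, $(\kappa,\varepsilon,\xi)=(\frac15,\frac25,\frac12)$ and $\lambda=\mu=n^{-3/10}$. There are models satisfying [A1]--[A8] with a node $a$ such that $P(\nb_a\subseteq\hnb_a)\to0$.
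\end{prop}

\subsubsection*{On model selection in graphs}

If $\limsup_n\max_a\tau_a<1$, Theorem~\ref{main} and a union bound show that all $p$ neighborhoods are recovered with probability $1-O(\exp(-c'n^\varepsilon))$ for some $c'>0$. Combining them by union or by intersection then gives the true edge set.

\subsection{Compatibility and $l_1$ properties}

The oracle inequality of~\cite{GP}, Theorem~6.16 there, is correct. It follows in a few lines from the lasso argument of B\"uhlmann and van de Geer~\cite[Theorem~6.1]{BvdG}, once fusion is treated as a Lipschitz perturbation.

\begin{thm}\label{oracle}
Let $S=\nb_a$, $N=\Gamma\setminus(S\cup\{a\})$ and $\Delta,\phi>0$. Suppose that $\phi^2\|u_S\|_1^2\le|S|\,\En(Xu)^2$ for all $u\in\R^{S\cup N}$ with $\|u_N\|_1\le(3+\Delta)\|u_S\|_1$. If $4\max_{b\ne a}|\En WX_b|\le\lambda+B\mu$ and $\lambda\ge(3+12/\Delta)B\mu$, then every NFL estimate satisfies
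\[
\En\big(X(\hat\theta-\theta^a)\big)^2+(\lambda-3B\mu)\|\hat\theta-\theta^a\|_1\le4\lambda^2|S|/\phi^2 .
\]
\end{thm}

Here $B$ may be replaced throughout by any larger number. The version in~\cite{GP} has $14$ in place of $12$ and $(2\lambda+B\mu)^2$ in place of $4\lambda^2$. Its event $\Lambda_a$ and its conditions $\lambda\ge2\lambda_0$, $\mu\ge2\mu_0$ imply our bound on the noise.

\section{Discussion and Future Work}\label{discussion}

Under [A1]--[A6], Theorem~\ref{main} proves \eqref{claim} when $\limsup_n\tau_a<1$ and disproves it when $\limsup_n\tau_a>1$. We leave the case $\limsup_n\tau_a=1$ open. In the examples of Proposition~\ref{counter1} the ordinary lasso is consistent, by Corollary~\ref{cor}, while NFL is not. The two sums in $J$ explain this. Local edges between non-neighbors can only lower the index, whereas local edges leaving the true neighborhood can raise it. A natural next step is to study penalties that give the latter edges less weight.

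\bigskip
\noindent{\sc\large Appendix.}

\section{Proofs of Theoretical Results}\label{proofs}

We use two standard facts. First, $P(|\chi^2_n/n-1|\ge x)\le2e^{-nx^2/8}$ for $0<x<1$ \cite[Example~2.11]{W19}. Second, the unit sphere of a $d$-dimensional Euclidean space has a $\frac14$-net of at most $9^d$ points, and the norm of a symmetric bilinear form $Q$ is at most twice the maximum of $|Q(f,f)|$ over that net \cite[Lemmas~5.2 and~5.4]{Ver}.

Let $H$ be a $d$-dimensional space of linear combinations of the $X_b$, and let $0<t\le1/2$. For $f\in H$ with $\|f\|=1$ we have $n\En f^2\sim\chi^2_n$. Hence, with probability at least $1-2\cdot9^de^{-nt^2/32}$,
\begin{equation}\label{conc}
|(\En-\E)f_1f_2|\le t\,\|f_1\|\,\|f_2\|\qquad\text{for all }f_1,f_2\in H.
\end{equation}
We also note that, by [A2],
\begin{equation}\label{coord}
\|Xu\|^2\ge\Var(Xu\mid X_{\Gamma\setminus\{k\}})\ge v^2u_k^2\qquad\text{for all $u$ and $k$.}
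\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{transfer}}]
With the stated probability, \eqref{conc} holds on each of the $p$ spaces $\mathrm{span}\{X_k:k\in S\cup\{a,b\}\}$, $b\in\Gamma$. We work on this event. Then $\hat F$ is strictly convex on $\R^S$. Let $\tilde\theta$ be its minimizer there, and put
\[
r=X_a-X\bar\theta,\qquad f=X(\tilde\theta-\bar\theta).
\]
Note that $\|r\|^2\le F(\bar\theta)\le F(0)=1$.

Apply \eqref{opt} at each of the two minimizers, in the direction of the other:
\[
2\E rf\le\pen(\tilde\theta)-\pen(\bar\theta)\le2\En(r-f)f .
\]
Therefore
\[
\tfrac12\|f\|^2\le\En f^2\le(\En-\E)rf\le t\|f\|,
\]
and $\|f\|\le2t$. By \eqref{coord}, $\|\tilde\theta-\bar\theta\|_\infty\le2t/v$, so $\sgn\tilde\theta=\sgn\bar\theta$. Also, for every $b$,
\begin{equation}\label{grad}
|\hat g_b(\tilde\theta)-g_b(\bar\theta)|=2\,\big|(\En-\E)rX_b-\En fX_b\big|\le2t+2(1+t)\|f\|\le8t .
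\end{equation}

Now let $u\in\R^S$ and $h\in\R^N$ be small. For $k\in S$ and $b\in N$ we have $|\tilde\theta_k+u_k-h_b|=|\tilde\theta_k+u_k|-\sgn(\bar\theta_k)h_b$. Expanding the loss therefore gives
\begin{equation}\label{expand}
\begin{split}
\hat F(\tilde\theta+u+h)-\hat F(\tilde\theta)
={}&\big[\pen(\tilde\theta+u)-\pen(\tilde\theta)-\hat g(\tilde\theta)\cdot u\big]\\
&+\big[\lambda\|h\|_1+\mu J(h)-\hat g(\tilde\theta)\cdot h\big]+\En(Xu+Xh)^2 .
\end{split}
\end{equation}
The first bracket is non-negative by \eqref{opt}.

In case (i), \eqref{grad} shows that the second bracket is at least $(\lambda-\lambda\tau_a(S)-8t)\|h\|_1$, which is positive if $h\neq0$. If $h=0$ and $u\ne0$, the last term is positive. So $\tilde\theta$ is a strict local minimizer of the convex function $\hat F$ on $\R^{\Gamma\setminus\{a\}}$, and hence its unique minimizer.

In case (ii), take $u=0$ and let $h$ be a small positive multiple of a maximizer in Definition~\ref{index}. The second bracket is at most $(\lambda-\lambda\tau_a(S)+8t)\|h\|_1<0$, and the last term is quadratic in $h$. So \eqref{expand} is negative, and no point of $\R^S$ is an NFL estimate.
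\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
Let $S=\nb_a$, $k\in S$ and $u=e_k-\theta^{k,S\setminus\{k\}}$. The residual $Xu$ is orthogonal to $W$ and to $X_l$ for $l\in S\setminus\{k\}$. Hence $g(\bar\theta)\cdot u=2(\theta^a_k-\bar\theta_k)\|Xu\|^2$. By \eqref{opt}, \eqref{coord} and [A5],
\[
|\theta^a_k-\bar\theta_k|\le\frac{(1+\vartheta)\rho}{2v^2}.
\]
The diagonal of $\Omega$ lies in $[1,v^{-2}]$, so $|\theta^a_k|=|\pi_{ak}|(\Omega_{kk}/\Omega_{aa})^{1/2}\ge v|\pi_{ak}|$. By [A4] and \eqref{rates}, $\rho=O(n^{-(1-\varepsilon)/2+\beta_0})$. Since $\varepsilon<\xi$, [A6] gives
\begin{equation}\label{signal}
|\theta^a_k|/\rho\to\infty\qquad\text{uniformly in $a$ and $k\in\nb_a$.}
\end{equation}
Thus, for large $n$, $\sgn\bar\theta=\sgn\theta^a$ and Lemma~\ref{transfer} applies with $t=\eta\lambda/9$. Its exceptional probability is at most $\exp(-cn^\varepsilon)$, because $nt^2\asymp n^\varepsilon$ while $\log p+|S|=o(n^\varepsilon)$ by [A1] and [A3].
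\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
Let $S=\nb_a$ and let $n$ be so large that $\sgn\bar\theta=\sgn\theta^a$. For $b\in N$, the residual $X_b-X\theta^{b,S}$ is orthogonal to $W$ and to $X_S$, so $g_b(\bar\theta)=g(\bar\theta)\cdot\theta^{b,S}$. Applying \eqref{opt} to small multiples of $\pm\theta^{b,S}$ gives $|g_b(\bar\theta)-\lambda S_a(b)|\le MB\mu$. Since $|J(h)|\le B\|h\|_1$,
\[
\Big|\tau_a-\max_{b\in N}|S_a(b)|\Big|\le(1+M)B\mu/\lambda .
\]
So [A7] and \eqref{small} put us in case (i) of Theorem~\ref{main}.

With $u$ as in the previous proof, row $k$ of $(\Sigma_{SS})^{-1}$ is $u/\|Xu\|^2$. Its $l_1$-norm is at most $C=(1+\vartheta)/v^2$, so all eigenvalues of $\Sigma_{SS}$ are at least $1/C$. As $\|X\theta^{b,S}\|\le1$, we get $\|\theta^{b,S}\|_2^2\le C$ and $\|\theta^{b,S}\|_1\le(C|S|)^{1/2}=O(n^{\kappa/2})$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{counter1}}]
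(a) Let $\Gamma=\{1,2,3\}$ and $\Sigma_{jk}=q^{|j-k|}$ with $q=d_1/(d_1+d_2)$. Let the local graph be the triangle. The model is fixed and non-singular, so [A1]--[A6] hold. We have
\[
\theta^1=\theta^3=qe_2,\qquad\theta^2=\frac{q}{1+q^2}(e_1+e_3),\qquad S_1(3)=S_3(1)=q,
\]
which gives [A7] and [A7$'$]. For $a=1,3$ we have $\mathcal L_a=\Gamma\setminus\{a\}$. For $a=2$ we have $w^2=0$, so $T_2(b)=0$, while $\|D^2_{\cdot b}\|_1=1$ for $b\neq2$. Thus [A8] holds.

Take $a=1$ and $S=\{2\}$. For large $n$ we find $\bar\theta_2=q-(\lambda+\mu)/2$, $g_3(\bar\theta)=q(\lambda+\mu)$ and $J(h)=-h_3$. Hence
\[
\tau_1=q+(1+q)\mu/\lambda\longrightarrow1+d_2/d_1>1,
\]
and Theorem~\ref{main}(ii) applies. Note that $|g_3(\bar\theta)|<\lambda+B\mu$ here, but the coefficient of $X_3$ stays at zero only if $|g_3(\bar\theta)+\mu|\le\lambda$.

(b) Let $s=\lceil2(d_1/d_2)n^{\beta_0}\rceil$. Let $X_1,\dots,X_{s+1}$ be standard normal with common correlation $1/(s+1)$, and add one independent standard normal $X_z$. Take the complete local graph.

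Regressing one of $X_1,\dots,X_{s+1}$ on $m\le s$ of the others gives coefficients $1/(s+m)$. Their sum is at most $1/2$ and the residual variance is at least $1/2$. The non-zero partial correlations equal $1/(2s)\asymp n^{-\beta_0}$, and $S_a(b)=0$ for distinct non-neighbors. With the bounds on $\beta_0$, this gives [A1]--[A7] and [A7$'$]. For $a\ne z$ we have $w^a=1$ on $\nb_a$ and $w^a_z=-s$, so $\mathcal L_a=\Gamma\setminus\{a\}$. Also $w^z=0$. Thus [A8] holds.

For $a=1$ and large $n$ we have $N=\{z\}$, $g_z(\bar\theta)=0$ and $J(h)=-sh_z$. So $\tau_1=s\mu/\lambda\to2$, and Theorem~\ref{main}(ii) applies again.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{type2}}]
We derive a sup-norm bound from the optimality conditions, as Lounici~\cite{Lou} does for the lasso. Let $u=\hat\theta-\theta^a$. The inequality $\hat F(\hat\theta)\le\hat F(\theta^a)$ reads
\begin{equation}\label{basic}
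\En(Xu)^2\le2\En[W\,Xu]+\pen(\theta^a)-\pen(\hat\theta).
\end{equation}
With probability $1-O(\exp(-cn^\varepsilon))$, \eqref{conc} holds with $t=\lambda/4$ on all the spaces $\mathrm{span}\{W,X_b,X_k\}$, of which there are at most $p^2$. Since $\|\theta^a\|_1\le1$, \eqref{basic} then gives
\[
0\le\tfrac12\lambda\|u\|_1+\rho-\lambda(\|u\|_1-1),
\]
so $t\|u\|_1\le\rho$. For $b\ne a$, \eqref{opt} gives $|\En(W-Xu)X_b|\le\rho/2$, whence
\[
|(\Sigma u)_b|\le\rho/2+t+t\|u\|_1\le2\rho .
\]
The same bound follows for $(\Sigma u)_a=\sum_k\theta^a_k(\Sigma u)_k$. Row $b$ of $\Omega$ has $l_1$-norm $\Omega_{bb}(1+\|\theta^b\|_1)\le2/v^2$. Therefore $\|u\|_\infty\le4\rho/v^2$. The claim follows from \eqref{signal}, which used only [A2], [A4], [A6] and \eqref{rates}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{counter2}}]
It suffices to construct the models for large $n$. Put $s=\lceil n^{1/5}\rceil$, $\alpha=(s+1)^{-1/2}$ and $y=\lambda/(2\alpha)$, so that $1-\alpha^2=s\alpha^2$. Let $x$ be the positive root of $2x-1-y^2/x=3y$, and put $q=y/x$. Then $x\to1/2$ and $q\sim n^{-1/5}$, so $q<\alpha$.

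Let $X_a,X_k$ be standard normal with correlation $q$, and let $X_z,Z_i,Z_i'$ be further independent standard normals. The nodes are $a,k,z$ and the $2s$ leaves
\[
U_i=\alpha X_a+\sqrt{1-\alpha^2}\,Z_i,\qquad V_i=\alpha X_k+\sqrt{1-\alpha^2}\,Z_i',\qquad1\le i\le s.
\]
The local graph consists of the triangle on $a,k,z$ and the cycle $U_1V_1U_2V_2\cdots U_sV_s$.

\emph{The assumptions.} The conditional independence graph is a tree together with the isolated node $z$, and its edge correlations $r_{jl}$ lie in $\{q,\alpha\}$. So $\Omega_{jl}=-r_{jl}/(1-r_{jl}^2)$ on edges, and $\Omega_{jj}=1+\sum_{l\in\nb_j}r_{jl}^2/(1-r_{jl}^2)\le3$. Thus $|\pi_{jl}|\ge q/3$ on edges, and [A1]--[A4] and [A6] hold with $v^2=1/3$.

For $j\in\nb_l$, the Markov property gives $\theta^{j,\nb_l\setminus\{j\}}=r_{jl}\,\theta^{l,\nb_l\setminus\{j\}}$. The last vector has at most $s$ non-zero entries. By the formulas above, applied to the star on $\{l\}\cup\nb_l\setminus\{j\}$, they lie in $[0,\alpha/(1-\alpha^2)]$. So [A5] holds with $\vartheta=1$. For a non-neighbor $b\ne j$, the vector $\theta^{b,\nb_j}$ has at most one non-zero entry, of size at most $\alpha$. This gives [A7].

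For $j=a,k$ we have $\mathcal L_j=\Gamma\setminus\{j\}$, and $w^z=0$. For a leaf $j$ we have $\mathcal L_j=\{a,k,z\}$, and $|T_j(b)|\le2\alpha$ for every other leaf $b$. As $\|D^j_{\cdot b}\|_1\ge1$ whenever $b\ne j$, [A8] holds.

\emph{The missed neighbor.} Let $S$ be the set of all leaves. Let $\theta\in\R^S$ equal $\theta_U=(1-x)/(s\alpha)$ on each $U_i$ and $\theta_V=y/(s\alpha)$ on each $V_i$. Then $\theta_U>\theta_V>\lambda/2$ and
\[
X_a-X\theta=xX_a-yX_k-\sqrt{1-\alpha^2}\,\sum_i(\theta_UZ_i+\theta_VZ_i').
\]
Consequently, at $\theta$,
\[
g_z=0,\quad g_k=2(qx-y)=0,\quad g_{V_i}=-2\alpha y=-\lambda,\quad g_{U_i}=2\alpha(2x-1-qy)=3\lambda .
\]
On $\R^S$ the penalty is differentiable at $\theta$, with partial derivatives $\lambda+2\mu=3\lambda$ at $U_i$ and $\lambda-2\mu=-\lambda$ at $V_i$. So $\theta=\bar\theta$. Since $N=\{k,z\}$ and $J(h)=|h_k-h_z|$, we get $\tau_a(S)=0$. Lemma~\ref{transfer}(i) with $t=\lambda/9$ shows that $P(\hnb_a=S)\to1$. But $k\in\nb_a\setminus S$.
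\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{oracle}}]
Let $u=\hat\theta-\theta^a$. Then $\pen(\theta^a)-\pen(\hat\theta)\le\lambda(\|u_S\|_1-\|u_N\|_1)+B\mu\|u\|_1$. The inequality \eqref{basic} holds for every NFL estimate, and gives
\[
2\En(Xu)^2+(\lambda-3B\mu)\|u_N\|_1\le3(\lambda+B\mu)\|u_S\|_1 .
\]
The condition on $\lambda$ is equivalent to $3(\lambda+B\mu)\le(3+\Delta)(\lambda-3B\mu)$, so the compatibility hypothesis applies to $u$. Adding $(\lambda-3B\mu)\|u_S\|_1$ to both sides, we obtain
\[
2\En(Xu)^2+(\lambda-3B\mu)\|u\|_1\le4\lambda\|u_S\|_1\le\En(Xu)^2+4\lambda^2|S|/\phi^2 .\qedhere
\]
\end{proof}

\end{document}
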